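# Strategyproof Linear Classification of Distinct Points: Tight Bounds on the Excess Risk

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several agents report the labels of public input points, and a mechanism returns a linear separator. Each agent wants its own examples classified correctly. The known strategyproof mechanisms for this task rely on random dictators, and their error can exceed the optimum by a constant however large the dataset is.

We determine the worst-case additive error that strategyproofness in expectation forces. Suppose there are $m$ examples in $\mathbb R^d$, at most $k$ per agent and at most $\mu$ at any one location. For fixed $d\ge1$ and $k\ge3$ and large $m$, the optimal additive error is $\Theta(1/\sqrt{\log(1+m/\mu)})$. In particular, it tends to zero when the points are distinct, with no assumption on their arrangement or their labels. For fixed $d\ge2$ and $k\ge3$, and points of the unit ball at mutual distance $\Omega(m^{-1/d})$, the optimal error is $m^{-(d-1)/(4d)}$ up to logarithmic factors. Deterministic mechanisms lose a constant even on such inputs. The guarantees are additive, so they give approximation ratio $1+o(1)$ when the optimal risk is bounded away from zero.

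**Keywords:** Mechanism design, Classification, Impartiality, Discrepancy

## 1. INTRODUCTION

In strategyproof classification, the input points are public but their labels are private to self-interested agents. A mechanism collects the labels and selects a classifier, possibly at random and without payments. It is *strategyproof* (SP) if no lie reduces the expected number of errors on the liar's own examples.

Meir, Procaccia and Rosenschein [12] studied this problem when different agents may hold different points. Dictatorship drives both their lower bounds and their mechanism. We ask how close to the optimum an SP mechanism for linear separators can come. It turns out that unshared inputs help: if each agent holds a bounded number of examples and no location is shared by a constant fraction of the data, the cost of strategyproofness vanishes. We find the rate at which it does.

**A Motivating Example.** Many clinics each label a few patients, and a health authority fits one linear screening rule. A clinic may mislabel one patient to obtain the right decision for two others. The measurements are real numbers, so no two patients coincide. Our results imply that the authority can remove every such incentive at a vanishing cost in accuracy.

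**Previous work on SP learning mechanisms.** For linear separators, Meir et al. [12] prove an $\Omega(\sqrt m)$ lower bound on the deterministic approximation ratio. They show that their Iterative Random Dictator (IRD) mechanism has ratio $O(k^2)$ on the line, and leave higher dimensions open. They also give an $\Omega(k)$ randomized lower bound for a toy problem with private weights. For two constant classifiers, the optimal randomized ratio is 2 [13]. For $n$ agents with shared inputs and general concept classes, it is $3-2/n$ [11, 13]. Further impossibility results appear in Dokow et al. [6] and Balkanski and Zhu [3].

None of these ratios approaches 1. IRD itself loses an additive constant even on distinct points. Give each agent one point of a line, with labels repeating $+,+,-$. The optimal risk is about $1/3$. With constant probability the first two dictators lie in the middle third and have opposite labels, and then the risk is at least $4/9-o(1)$.

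**Approximate mechanism design without money.** The closest idea to ours is due to Nissim, Smorodinsky and Tennenholtz [14]. They obtain exact truthfulness with vanishing additive error by mixing the exponential mechanism [10] with a mechanism that punishes lies. Their punishment restricts how agents may react to the outcome, a power that a classification mechanism lacks. We also start from a rule on which each agent has little influence. We then use the geometry of halfspaces to cancel that influence exactly at the agent's own points.

**Our results.** The *excess risk* is the expected fraction of misclassified examples minus the optimal fraction. For fixed $d$, fixed $k\ge3$ and large $m$, we prove the following worst-case bounds.

| Inputs | Lower bound for all SP mechanisms | Upper bound |
|---|---|---|
| At most $\mu$ examples per location, $d\ge1$ | $\Omega\big(1/\sqrt{\log(1+m/\mu)}\big)$ | $O\big(\sqrt{dk/\log(1+m/\mu)}\big)$ |
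| Distances $\Omega(m^{-1/d})$ in the unit ball, $d\ge2$ | $\tilde\Omega\big(m^{-(d-1)/(4d)}\big)$ | $\tilde O\big(m^{-(d-1)/(4d)}\big)$ |

Thus the optimal excess risk vanishes exactly when $\mu=o(m)$. Randomization is necessary (Theorem 3.2). The condition $k\ge3$ in the lower bounds is also necessary (Proposition 2.1).

**Other related work.** Our mechanisms are *impartial*: an agent's report does not affect its own expected predictions. Chen et al. [5] study impartiality in linear regression, and Huang et al. [8] show that truthfulness in expectation can improve the optimal ratio there.

We use several standard tools. They are nested logit choice [9], chained exponential weights [4], logarithmic equilibrium potentials, and the Haar factorization of interval sums familiar from differential privacy [16]. Our lower bounds use a correlation test in the spirit of fingerprinting codes [15].

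**Structure of the paper.** Section 2 gives the model. Section 3 constructs the hard instances, and Section 4 gives the matching mechanism. Section 5 treats well-separated inputs.

## 2. MODEL

We use the model of [12], with labels $\pm1$. Agent $i$ holds a multiset $S_i$ of at most $k$ examples $(x,y)$, where $x\in\mathbb R^d$ is public and $y$ is private. There are $m$ examples in total. The inputs have *multiplicity at most $\mu$*, for an integer $1\le\mu\le m$, if no location carries more than $\mu$ examples.

A linear separator labels $x$ positively if and only if $\langle a,x\rangle+b\ge0$. Let $\mathcal H\subseteq\{\pm1\}^m$ be the set of labelings of the examples by linear separators. It is closed under negation and contains the constant labelings. Its VC dimension is at most $d+1$, so $\ln|\mathcal H|=O(d\log m)$ for $m\ge2$.

The *score* of a classifier $c$ is
$$v(c)=\sum_i v_i(c),\qquad v_i(c)=\sum_{(x,y)\in S_i}y\,c(x).$$
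Its *risk*, the fraction of examples it misclassifies, is $\frac12-\frac{v(c)}{2m}$. The least risk is denoted OPT.

A mechanism maps reports to a lottery over $\mathcal H$. It is SP if, whatever the others report, truthful reporting maximizes each agent's true expected score $\mathbb E\,v_i(c)$. Its *excess risk* on given public inputs is the maximum, over all labels, of its expected risk minus OPT.

**PROPOSITION 2.1.** *If $k\le2$, then minimizing the reported risk, with ties broken by a fixed order on $\mathcal H$, is SP.*

PROOF. Suppose that truth yields $c$, and a lie yields $c'$, which the liar strictly prefers. The liar has at most two examples, so either $c'$ is right on all of them or $c$ is wrong on all of them. Hence $c'$ is right on each of the liar's examples where the two differ. The lie therefore cannot increase the reported value of $v(c')-v(c)$, so $c$ still beats $c'$, a contradiction. □

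A mechanism is *impartial* if, at every point $x$ of agent $i$, the value $\mathbb E\,c(x)$ does not depend on $i$'s report. An impartial mechanism is SP, and remains so if agents attach private weights to their examples as in [12].

Let $K=\operatorname{conv}(\mathcal H)$, the set of mean vectors of lotteries. It is convex and symmetric. The expected risk of a lottery depends only on its mean vector. Both of our mechanisms use the following observation.

**LEMMA 2.2.** *Fix $\delta\ge0$. Suppose that each report profile is assigned vectors $p\in K$ and $q\in p+\delta K$. Suppose also that, for every $i$, the coordinates of $q$ at agent $i$'s examples do not depend on $i$'s report. Then there is an impartial mechanism whose risk exceeds that of $p$ by at most $\delta$.*

PROOF. Write $q=p+\delta p'$ with $p'\in K$. Mix lotteries with means $p$ and $p'$ in the proportion $1:\delta$. The mixture has mean $q/(1+\delta)$, and its second component has probability at most $\delta$. □

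## 3. LOWER BOUNDS

**THEOREM 3.1.** *There are absolute constants $c_0,m_0>0$ with the following property. For all $d\ge1$, $m\ge m_0$ and $1\le\mu\le m$, there are inputs with $m$ examples, $k=3$ and multiplicity at most $\mu$, on which every randomized SP mechanism has excess risk at least $c_0/\sqrt{\log(1+m/\mu)}$.*

**THEOREM 3.2.** *For every $d\ge1$ and infinitely many $m$, there are inputs in the unit ball, with $k=3$ and pairwise distances $\Omega_d(m^{-1/d})$, on which every deterministic SP mechanism has excess risk $\Omega_d(1)$.*

Both proofs use an instance in which every good classifier is constant on a central block of points. The best sign for that block depends on whether its agents prefer $+$ strongly or weakly. A mechanism can elicit this only by sometimes cutting through the block, which is costly. We bound from below how often it must do so.

### 3.1 The instance

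Let $\ell=2^L$, $r=\ell^{d-1}$, $P=r\ell$ and $B=11d\,4^{d-1}\ell$. All points lie in $\mathbb Z^d$.

The *core* is $\{1,\dots,5\ell\}\times\{1,\dots,\ell\}^{d-1}$. It has $r$ rows parallel to the first axis. For each row $u$ and each $j\in\{1,\dots,\ell\}$, an *active agent* $a=(u,j)$ holds the points at positions $5j-4,5j-3,5j-2$ of that row. Their labels are $(+1,y_a,+1)$. Positions $5j-1$ and $5j$ have label $-1$.

The *frame* consists of the points with $B<|x_1|\le4B$ whose other coordinates lie in $[-B,B]$. Such a point has label $+1$ if $|x_1|\le2B$, and $-1$ otherwise. The frame has $F=6B(2B+1)^{d-1}$ points.

Each point not held by an active agent has an agent of its own. We vary only $y\in\{\pm1\}^P$, and put $Y=\sum_a y_a$. There are $m=F+5P=\Theta_d(P)$ examples. After scaling into the unit ball, their pairwise distances are $\Omega_d(m^{-1/d})$.

Let $\sigma(c)$ be the value of $c$ on the core if $c$ is constant there, and $0$ otherwise. Let $c^-\equiv-1$, and let $c^+$ be positive exactly where $x_1\le2B$.

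**LEMMA 3.3.** *Every linear separator $c$ satisfies*
$$\max\{v(c^+),v(c^-)\}-v(c)\ \ge\ |Y|-\sigma(c)Y+P\cdot\mathbf 1[\sigma(c)=0].$$

PROOF. Each frame row consists of $2B$ negative, $2B$ positive and $2B$ negative points, in this order. A separator changes sign at most once along it, and so makes at least $2B$ errors. The frame therefore contributes at most $F/3$ to any score, with equality for $c^+$ and $c^-$. If $\sigma(c)\ne0$, the core contributes $\sigma(c)Y$. This settles that case, and shows that the maximum on the left is $F/3+|Y|$.

Now let $\sigma(c)=0$, with $c$ given by $\langle w,x\rangle+b\ge0$. Then $w\ne0$ and $|b|\le5d\ell\|w\|_\infty$. The frame and its labels are symmetric under $x\mapsto-x$. A pair $\{x,-x\}$ thus contributes zero unless $c(x)=c(-x)$, which requires $|\langle w,x\rangle|\le|b|$.

To count such points, fix every coordinate except one where $|w_i|$ is largest. The count is at most
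$$(10d\ell+1)(8B+1)^{d-1}\le B(2B+1)^{d-1}=F/6.$$
Since $F/6\ge11P$, we get $v(c)\le F/6+5P\le F/3-P$. □

Consider an SP mechanism with excess risk $\varepsilon$, and put $\rho=2m\varepsilon/P=\Theta_d(\varepsilon)$. Write $c$ for its output and $\sigma=\sigma(c)$. By Lemma 3.3, for every $y$,
$$\mathbb E[\,|Y|-\sigma Y\,]\le\rho P,\qquad \Pr[\sigma=0]\le\rho. \tag{1}$$

For an active agent $a$ with consecutive points $x,x',x''$, put $V_a(c)=c(x)-c(x')+c(x'')$. This is the agent's score when $y_a=-1$. Strategyproofness therefore gives
$$\mathbb E[V_a(c)]\text{ is nonincreasing in }y_a\text{ when the other labels are fixed.} \tag{2}$$
Note that $V_a(c)\in\{\pm1\}$, and that these values change sign at most once along each row. If $\sigma\ne0$, they all equal $\sigma$.

PROOF OF THEOREM 3.2. Suppose that the mechanism is deterministic and $\rho<1$. By (1), $\sigma$ is never zero. By (2), it is then nonincreasing in every $y_a$. But (1) forces $\sigma=-1$ when $Y=-P$, and $\sigma=+1$ when $Y=P$. This is a contradiction, so $\rho\ge1$. □

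### 3.2 A distribution over labels

Against randomized mechanisms we draw labels that are correlated at every scale. For a dyadic interval $I\subseteq\{1,\dots,\ell\}$ with $|I|\ge2$, let $\chi_I$ be $+1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Orthogonality of the Haar basis gives
$$\sum_I\frac{\chi_I(i)\chi_I(j)}{|I|}=\mathbf 1[i=j]-\frac1\ell.$$

Take orthonormal vectors $e_0$, $e_*$, $e_u$ and $e_{u,I}$, for all rows $u$ and intervals $I$. Put $\bar e_u=e_u-\frac1r\sum_{u'}e_{u'}$. For a parameter $\theta\in[r^{-1/2},1]$, define
$$A_{u,j}=\theta e_0+\bar e_u+\sum_I\chi_I(j)\,e_{u,I},\qquad
D_{u,j}=\frac{e_0}{\theta P}+\frac{\bar e_u}{\ell}+\sum_I\frac{\chi_I(j)}{|I|}\,e_{u,I}.$$
Since $\langle\bar e_u,\bar e_{u'}\rangle=\mathbf 1[u=u']-1/r$, we have
$$\langle D_a,A_b\rangle=\mathbf 1[a=b],\qquad \sum_aA_a=P\theta e_0,\qquad \sum_aD_a=e_0/\theta. \tag{3}$$
Every $A_a$ has squared length $\nu^2=\theta^2+1-1/r+L\in[L+1,L+2]$.

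Let $Z$ be a standard Gaussian vector, with coordinates $Z_0$ and $Z_*$ along $e_0$ and $e_*$. Set
$$y_a=\operatorname{sign}\langle A_a,Z\rangle.$$
Expectations are now over both $Z$ and the mechanism. The next lemma says that an accurate mechanism must follow the sign of $Z_0$.

**LEMMA 3.4.** $\ \mathbb E[\,|Z_0|-\sigma Z_0\,]=O(\rho\sqrt L/\theta+1/L)$.

PROOF. Let $\gamma_{ab}=\langle A_a,A_b\rangle/\nu^2$. For agents in different rows, $\nu^2\gamma_{ab}=\theta^2-1/r\in[0,\theta^2]$.

For agents $(u,i)$ and $(u,j)$ in the same row, $\nu^2\gamma_{ab}=\theta^2-1/r+h$. Here $h=L+1$ if $i=j$. Otherwise $h$ is the depth of the smallest dyadic interval containing $i$ and $j$, the whole row having depth zero. Each value of $h$ occurs for at most a $2^{1-h}$ fraction of the pairs in a row. Using $1/r\le\theta^2\le1$, we get
$$\sum_{a,b}\gamma_{ab}^3\le\frac{P^2}{\nu^6}\Big(\theta^6+\frac1r\sum_{h\ge0}2^{1-h}(1+h)^3\Big)=O\Big(\frac{P^2\theta^2}{\nu^6}\Big).$$

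Put $\kappa=\mathbb E[YZ_0]=\sqrt{2/\pi}\,P\theta/\nu$. By (3), $\kappa^2=\frac2\pi\sum_{a,b}\gamma_{ab}$. We use the Gaussian identity $\mathbb E[y_ay_b]=\frac2\pi\arcsin\gamma_{ab}$, and the bound $\arcsin\gamma-\gamma\le\gamma^3$ on $[0,1]$. They give
$$\mathbb E(Y-\kappa Z_0)^2=\frac2\pi\sum_{a,b}(\arcsin\gamma_{ab}-\gamma_{ab})=O(\kappa^2/L^2).$$
Hence $\mathbb E|Y/\kappa-Z_0|=O(1/L)$. The function $t\mapsto|t|-\sigma t$ is 2-Lipschitz, so (1) bounds the required expectation by $\rho P/\kappa+O(1/L)$. □

Strategyproofness pushes in the opposite direction.

**LEMMA 3.5.** *Fix an active agent $a$ and a vector $D$ with $\langle D,A_b\rangle=\mathbf 1[a=b]$ for all $b$. Let $Z'$ be the reflection of $Z$ in the hyperplane $D^\perp$. Suppose that $g$ is integrable, $g(Z')=-g(Z)$, and $g(Z)\langle D,Z\rangle\ge0$. Then $\mathbb E[g(Z)V_a(c)]\le0$.*

PROOF. The reflection preserves $\langle A_b,Z\rangle$ for $b\ne a$, and subtracts $2\langle D,Z\rangle/\|D\|^2$ from $\langle A_a,Z\rangle$. Let $\bar V(Z)=\mathbb E[V_a(c)\mid Z]$. By (2),
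$$g(Z)\big(\bar V(Z)-\bar V(Z')\big)\le0.$$
The Gaussian law is invariant under reflection, so the expectation of the left side is $2\,\mathbb E[g(Z)V_a(c)]$. □

### 3.3 The bound on the line

The natural test functions are $g=\langle D_a,Z\rangle$, but a mechanism could cut the core where their partial sums are unusually large. To obtain a tight bound we truncate those sums. Lemma 3.5 permits this once the sums have equal variances.

PROOF OF THEOREM 3.1. First take the instance with $d=1$, so that $r=\theta=1$, $P=\ell$ and $m=71\ell$. For $0\le t\le\ell$, consider the vector
$$-\tfrac12e_0+\sum_{j\le t}D_j.$$
Its coordinates are at most $1/2$ in absolute value. The coordinate of $I$ vanishes unless $I$ contains both $t$ and $t+1$. The vector therefore has length at most $M=\frac12\sqrt{L+1}$. Add a nonnegative multiple of $e_*$ to obtain a vector $Q_t$ of length exactly $M$. In particular,
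$$Q_0=-\tfrac12e_0+be_*,\qquad Q_\ell=\tfrac12e_0+be_*,\qquad b=\sqrt{M^2-1/4}.$$

Let $\phi_t$ be $\langle Q_t,Z\rangle$ clipped to $[-M,M]$, and put $g_j=\phi_j-\phi_{j-1}$. The vector $D=Q_j-Q_{j-1}$ differs from $D_j$ by a multiple of $e_*$, so $\langle D,A_i\rangle=\mathbf 1[i=j]$. Because $\|Q_j\|=\|Q_{j-1}\|$, reflection in $D^\perp$ swaps these two vectors, and so negates $g_j$. Clipping is monotone, so $g_j\langle D,Z\rangle\ge0$. Lemma 3.5 gives
$$\mathbb E\sum_jg_jV_j(c)\le0.$$

Put $\Gamma=\phi_\ell-\phi_0$. If $\sigma\ne0$, the sum equals $\sigma\Gamma$. Otherwise it splits into at most two telescoping sums, and is at least $-4M$. By (1),
$$\mathbb E[\sigma\Gamma]\le4M\rho.$$
Moreover, $\Gamma$ lies between $0$ and $Z_0$, so $|\Gamma|-\sigma\Gamma\le|Z_0|-\sigma Z_0$. Lemma 3.4 now gives
$$\mathbb E|\Gamma|=O(\rho\sqrt L+1/L).$$

Suppose that $M\ge2$. The event $\{1\le|Z_0|\le2,\ |Z_*|\le1/2\}$ has probability greater than $1/10$. On it, neither $\phi_0$ nor $\phi_\ell$ is clipped, so $|\Gamma|=|Z_0|\ge1$. Thus $\mathbb E|\Gamma|>1/10$. It follows that $\rho=\Omega(1/\sqrt L)$ whenever $\ell\ge\ell_0$, for some fixed power of two $\ell_0$. This argument used only (1) and (2).

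Now let $m\ge71\ell_0$ and $\mu$ be arbitrary. If $71\ell_0\mu\le m$, take the largest power of two $\ell$ with $71\ell\mu\le m$. Otherwise take $\ell=\ell_0$ and reduce $\mu$ to $\lfloor m/(71\ell_0)\rfloor$. In both cases $71\ell\mu\ge m/2$. Replace every agent by $\mu$ identical copies. Fill up to $m$ with negative examples at distinct points to the right of the frame, each with its own agent.

Both $c^+$ and $c^-$ are correct on the added examples, so Lemma 3.3 holds with its right side multiplied by $\mu$. Hence (1) holds with $\rho=2m\varepsilon/(\mu\ell)\le284\varepsilon$. Property (2) follows by switching the copies of an agent one at a time. Thus $\varepsilon=\Omega(1/\sqrt{\log\ell})$, which is the claimed bound in both cases. For $d>1$, place this instance on a line in $\mathbb R^d$. □

## 4. THE SOFT DELETION MECHANISM

**THEOREM 4.1.** *For all inputs in $\mathbb R^d$ with at most $k$ examples per agent and multiplicity at most $\mu$, there is an impartial, and hence SP, mechanism with excess risk*
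$$O\Big(\sqrt{dk/\log(1+m/\mu)}\Big).$$
*The implied constant is absolute.*

We would like to predict at each point $x$ from the data with the owner of $x$ deleted. Such predictions may oscillate too much to come from a single lottery over separators. We therefore delete agents gradually. An agent is fully deleted at its own points and partly deleted elsewhere, by an amount that decays logarithmically with distance in rank. The resulting predictions are close to a feasible mean vector in the sense of Lemma 2.2.

### 4.1 Cutoff functions

Let $N=\lceil m/\mu\rceil$. For integers $|u|<N$, define
$$G(u)=\sum_{t=|u|}^{N-1}\frac1{t+1/2},\qquad \Lambda=G(0)\ge\ln(2N+1).$$
Direct calculation gives, for arguments in this range,
$$\sum_uG(u)=2N,\qquad G(u)-G(u+1)=\frac1{u+1/2}. \tag{4}$$

**LEMMA 4.2.** *For every nonempty $E\subseteq\{1,\dots,N\}$, there are coefficients $\alpha_b\in[0,1/\Lambda]$ such that $w(t)=\sum_{b\in E}\alpha_bG(t-b)$ equals $1$ throughout $E$.*

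PROOF. Minimize $\sum_{b,b'}\alpha_b\alpha_{b'}G(b-b')-2\sum_b\alpha_b$ over $\alpha\in\mathbb R_{\ge0}^E$. A minimizer exists because $G\ge0$ and $G(0)>0$. The first-order conditions give $w\ge1$ on $E$, with equality on the support of $\alpha$.

On each side of zero, $G$ is convex and decreases away from zero. So $w$ is convex between consecutive support points, and decreases as one moves outward from the extreme ones. Hence $w\le1$ everywhere, and $w=1$ on $E$. Finally, $\alpha_b\Lambda\le w(b)=1$. □

For each $h\in\mathcal H$, fix a separator realizing $h$ whose normal vector $a_h$ gives different projections to different input locations. A small perturbation achieves this. Define the *bin* of an input point by
$$b_h(x)=\Big\lceil\tfrac1\mu\,\#\{\text{examples }x':\langle a_h,x'\rangle\le\langle a_h,x\rangle\}\Big\rceil\in\{1,\dots,N\}.$$
Each bin contains at most $2\mu$ examples.

Let $w_{h,i}$ be the function given by Lemma 4.2 for the set of bins that contain agent $i$'s points. Define score vectors in $\mathbb R^{\mathcal H}$ by
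$$s_{h,0}=v,\qquad s_{h,t}=\sum_i\big(1-w_{h,i}(t)\big)v_i\quad(1\le t\le N). \tag{5}$$
If $x$ belongs to agent $i$, then $s_{h,b_h(x)}$ does not depend on $i$'s report. The next lemma shows that these vectors vary slowly with $t$.

**LEMMA 4.3.** *If $f,f'\in\mathcal H$ differ on $\eta m$ examples, then for every $h$,*
$$\sum_{t=1}^N\big|(s_{h,t}-s_{h,t-1})(f)-(s_{h,t}-s_{h,t-1})(f')\big|\le\frac{30km\sqrt\eta}{\Lambda}.$$

PROOF. Let $\alpha_{i,b}$ be the coefficients of $w_{h,i}$, extended by zero. Put
$$z_b=\sum_i\alpha_{i,b}\big(v_i(f)-v_i(f')\big),\qquad W(t)=\sum_bG(t-b)z_b.$$
The quantity to be bounded is $|W(1)|+\Sigma$, where $\Sigma=\sum_{t=1}^{N-1}|W(t)-W(t+1)|$.

Each bin meets at most $2\mu$ agents, and each agent meets at most $k$ bins. Therefore
$$\|z\|_\infty\le4\mu k/\Lambda,\qquad \|z\|_1\le2k\eta m/\Lambda.$$
Since $N\mu\le2m$, these give $\sqrt N\|z\|_2\le4km\sqrt\eta/\Lambda$.

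The numbers $1/(u+1/2)$, for $u\in\mathbb Z$, are the Fourier coefficients of the function $\pi\mathrm i\,e^{-\mathrm i\varphi/2}$ on $[0,2\pi]$, which has constant modulus $\pi$. By Parseval's identity, convolution with them multiplies the $\ell_2$ norm by $\pi$. This is a classical form of Hilbert's inequality. With (4) and Cauchy–Schwarz, it yields
$$\Sigma\le\pi\sqrt N\|z\|_2\le4\pi km\sqrt\eta/\Lambda.$$

By (4), the average of $|W(t)|$ over $1\le t\le N$ is at most $2\|z\|_1$. Hence $|W(1)|\le2\|z\|_1+\Sigma$. The lemma follows from $\eta\le\sqrt\eta$ and $4+8\pi<30$. □

### 4.2 A stable choice rule

Lemma 4.3 is stronger for nearby classifiers. To exploit this, we choose a classifier in stages, from coarse to fine.

Let $J$ be the least integer with $16^{-J}m<1$. For $0\le j\le J$, let $\mathcal H_j$ be a maximal subset of $\mathcal H$ whose pairwise Hamming distances exceed $16^{-j}m$. Thus $|\mathcal H_0|=1$ and $\mathcal H_J=\mathcal H$. Haussler [7] showed that a subset of $\{\pm1\}^m$ with VC dimension at most $d'$ and pairwise distances at least $\eta m$ has at most $e(d'+1)(2e/\eta)^{d'}$ elements. So $\ln|\mathcal H_j|=O(dj)$.

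Build a tree whose nodes at depth $j$ are the members of $\mathcal H_j$. Attach each node to a nearest member of the preceding level, and discard nodes that lead to no node at depth $J$. The leaves are $\mathcal H$. By maximality, an edge from depth $j$ to depth $j+1$ has Hamming length at most $16^{-j}m$. Two leaves below a common node at depth $j$ therefore differ on at most $4\cdot16^{-j}m$ examples.

Fix $\beta>0$ and put $\beta_j=2^j\beta$. Given $s\in\mathbb R^{\mathcal H}$, set $U(f)=s(f)$ at each leaf. At a node $z$ of depth $j<J$, set
$$U(z)=\frac1{\beta_j}\ln\sum_{z'\text{ child of }z}e^{\beta_jU(z')}.$$
Walk down from the root, moving from $z$ to its child $z'$ with probability $e^{\beta_j(U(z')-U(z))}$. Let $\pi_s$ be the law of the leaf reached, and $\pi_s(\cdot\mid z)$ its law when the walk starts at $z$.

The root has value at least $\max_fs(f)$. A step from depth $j$ lowers $U$, in expectation, by the entropy of that step divided by $\beta_j$. Consequently,
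$$\mathbb E_{f\sim\pi_s}s(f)\ \ge\ \max_fs(f)-\sum_{j<J}\frac{\ln|\mathcal H_{j+1}|}{\beta_j}\ \ge\ \max_fs(f)-O(d/\beta). \tag{6}$$

**LEMMA 4.4.** *Let $s_0,\dots,s_N\in\mathbb R^{\mathcal H}$. Suppose that any leaves $f,f'$ below a common node at depth $j$ satisfy*
$$\sum_{t=1}^N|(s_t-s_{t-1})(f)-(s_t-s_{t-1})(f')|\le\omega_j,$$
*where $\sum_{j<J}\beta_j\omega_j\le\tau\le1$. Then every leaf $h$ satisfies*
$$\sum_{t=1}^N|\pi_{s_t}(h)-\pi_{s_{t-1}}(h)|\le e^3\tau\,\pi_{s_0}(h).$$

PROOF. Induction from the leaves gives $\partial U(z)/\partial s(f)=\pi_s(f\mid z)$. Let $h_0,\dots,h_J=h$ be the path from the root to a leaf $h$. For every depth $i$,
$$\ln\pi_s(h\mid h_i)=\sum_{j=i}^{J-1}\beta_j\big(U(h_{j+1})-U(h_j)\big).$$
So along any path of score vectors with velocity $\dot s$, the derivative of $\ln\pi_s(h\mid h_i)$ has absolute value at most
$$\sum_{j<J}\beta_j\sum_{f,f'}\pi_s(f\mid h_{j+1})\,\pi_s(f'\mid h_j)\,|\dot s(f)-\dot s(f')|. \tag{7}$$

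Let $s$ be any point of the polygonal path through $s_0,\dots,s_N$. Traverse the straight segment from $s_0$ to $s$ in unit time. On this segment, $|\dot s(f)-\dot s(f')|\le\omega_j$ for all leaves $f,f'$ below a common node at depth $j$. Hence (7) is at most $1$. This holds for every leaf and every ancestor, so $\pi_s(f\mid z)\le e\,\pi_{s_0}(f\mid z)$ for all $f$ and $z$.

Now traverse the polygonal path itself. The derivative of $\pi_s(h)$ is at most $\pi_s(h)$ times (7) in absolute value. Replace the three probabilities in this product by their values at $s_0$, at a cost of $e^3$. Integrating gives the bound $e^3\pi_{s_0}(h)\sum_j\beta_j\omega_j$. □

### 4.3 The mechanism

Put $\tau=\sqrt{dk/\Lambda}$. If $\tau>1$, a constant classifier already satisfies Theorem 4.1. Otherwise run Algorithm 1 with
$$\beta=\frac{\tau\Lambda}{120km},\qquad \delta=2e^3\tau.$$

> **Algorithm 1** SOFT DELETION
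>
> 1. From the public inputs, construct the tree, the bins $b_h$ and the cutoffs $w_{h,i}$.
> 2. From the reports, compute the score vectors $s_{h,t}$ of (5).
> 3. At each input point $x$, compute $q(x)=\sum_{h\in\mathcal H}\pi_{s_{h,b_h(x)}}(h)\,h(x)$.
> 4. Return a lottery over $\mathcal H$ with mean $q/(1+\delta)$.

PROOF OF THEOREM 4.1. We verify the hypotheses of Lemma 2.2, which also shows that step 4 is possible. If $x$ belongs to agent $i$, no term of $q(x)$ depends on $i$'s report.

Let $p=\sum_h\pi_v(h)h\in K$, and put $\xi_{h,t}=\pi_{s_{h,t}}(h)-\pi_{s_{h,t-1}}(h)$. Telescoping gives
$$q(x)-p(x)=\sum_h\sum_{t=1}^N\xi_{h,t}\,\mathbf 1[b_h(x)\ge t]\,h(x). \tag{8}$$

By Lemma 4.3, each sequence $s_{h,0},\dots,s_{h,N}$ satisfies the hypothesis of Lemma 4.4 with $\omega_j=60\cdot4^{-j}km/\Lambda$. Indeed, $\sum_j\beta_j\omega_j\le120\beta km/\Lambda=\tau$. Summing the conclusion over $h$ gives
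$$\sum_{h,t}|\xi_{h,t}|\le e^3\tau.$$

Next, each vector $\mathbf 1[b_h\ge t]\,h$ lies in $2K$. To see this, let $c=2\cdot\mathbf 1[b_h\ge t]-1$. Both $c$ and $h$ are thresholds in the direction $a_h$, so $c\in\mathcal H$ and their positive sets are nested. If the positive set of $c$ is the smaller, the vector is $(1+c)/2$. Otherwise it is $h+(1-c)/2$.

Since $K$ is symmetric, (8) now gives $q-p\in\delta K$. By (6) and Lemma 2.2, the excess risk is at most
$$O\Big(\frac d{\beta m}\Big)+\delta=O\Big(\frac{dk}{\tau\Lambda}+\tau\Big)=O\Big(\sqrt{dk/\Lambda}\Big).\qquad□$$

**REMARK 4.5.** When $\mu=1$, truthfulness can be made strictly optimal at arbitrarily small cost. For each example, fix two separators that differ only on that example, such as consecutive thresholds in a generic direction. With a small probability, choose a uniformly random example and return whichever of its two separators agrees with its reported label. Every lie then strictly increases the liar's expected risk.

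## 5. WELL-SEPARATED INPUTS

The hard instance of Theorem 3.1 lies on a line. Points that are spread out in higher dimension admit a polynomial rate. In this section, constants may depend on $d$.

### 5.1 Upper bound

**THEOREM 5.1.** *Suppose that the $m\ge2$ examples lie in the unit ball of $\mathbb R^d$ at pairwise distances at least $\Delta>0$, with at most $k$ per agent. Then there is an impartial mechanism with excess risk*
$$O_d\big(\sqrt k\,(m\Delta)^{-1/4}(\log m)^{5/8}\big).$$

For $\Delta=\Omega(m^{-1/d})$, this is $\tilde O_d(\sqrt k\,m^{-(d-1)/(4d)})$. Here we can delete agents outright, because $K$ contains a large cube. That fact is the dual form of Alexander's discrepancy bound [1], whose weighted version appears in Alon et al. [2]. We include a short proof that loses a logarithmic factor.

**LEMMA 5.2.** *Under the hypotheses of Theorem 5.1, $K\supseteq[-\zeta,\zeta]^m$ for some $\zeta=\Omega_d\big(\sqrt{\Delta/m}\,(\log m)^{-1/4}\big)$.*

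PROOF. For $\lambda\in\mathbb R^m$, let $\|\lambda\|_*=\max_{c\in\mathcal H}|\langle\lambda,c\rangle|$. Comparing support functions, it suffices to show that $\|\lambda\|_*\ge\zeta\|\lambda\|_1$. Subtract from $\lambda$ its average coordinate to obtain $\lambda'$. Since the constant labelings belong to $\mathcal H$,
$$\|\lambda'\|_*\le2\|\lambda\|_*,\qquad \|\lambda\|_1\le\sqrt m\,\|\lambda'\|_2+\|\lambda\|_*. \tag{9}$$

Draw a separator with a uniform unit normal and an offset uniform in $[-1,1]$. Then $\mathbb E[c(x)c(x')]=1-a_d\|x-x'\|$ for a constant $a_d>0$. We also have $\|x\|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t\|x\|^2})t^{-3/2}dt$. Since the coordinates of $\lambda'$ sum to zero,
$$\|\lambda'\|_*^2\ \ge\ \mathbb E\langle\lambda',c\rangle^2=\frac{a_d}{2\sqrt\pi}\int_0^\infty\sum_{i,j}\lambda'_i\lambda'_j\,e^{-t\|x_i-x_j\|^2}\,t^{-3/2}\,dt.$$

The Gaussian kernel is positive semidefinite, so the integrand is nonnegative. For $t\ge\ln(2m)/\Delta^2$, the kernel's off-diagonal entries are at most $1/(2m)$, so the inner sum is at least $\|\lambda'\|_2^2/2$. Hence $\|\lambda'\|_*^2=\Omega_d(\Delta\|\lambda'\|_2^2/\sqrt{\log m})$. Combine this with (9) and $\Delta\le2$. □

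PROOF OF THEOREM 5.1. Let $p$ be the mean of the lottery on $\mathcal H$ with probabilities proportional to $e^{\beta v(c)}$. As in (6), its risk is at most $\mathrm{OPT}+\ln|\mathcal H|/(2\beta m)$.

For a point $x$ of agent $i$, let $q(x)$ be the mean of $c(x)$ under probabilities proportional to $e^{\beta(v-v_i)(c)}$. This does not depend on $i$'s report. Along the interpolation $v-tv_i$, for $0\le t\le1$, the mean of $c(x)$ has derivative $-\beta\operatorname{Cov}(c(x),v_i(c))$. Thus $|q(x)-p(x)|\le\beta k$.

By Lemma 5.2, $q-p\in(\beta k/\zeta)K$. Apply Lemma 2.2 and optimize $\beta$. The excess risk is $O_d\big(\sqrt{k\log m/(\zeta m)}\big)$, which is the stated bound. □

### 5.2 Lower bound

**THEOREM 5.3.** *For every $d\ge2$ and infinitely many $m$, there are inputs in the unit ball, with $k=3$ and pairwise distances $\Omega_d(m^{-1/d})$, on which every randomized SP mechanism has excess risk*
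$$\Omega_d\big(m^{-(d-1)/(4d)}(\log m)^{-3/4}\big).$$

PROOF. Use the instance of Section 3.1 and the distribution of Section 3.2, with $\theta=(rL)^{-1/4}$. This value is admissible because $r\ge L$. Define
$$T(c)=\Big\langle\sum_aV_a(c)D_a,\ Z\Big\rangle.$$
Lemma 3.5, applied with $g=\langle D_a,Z\rangle$ for each $a$, shows that the mechanism's output satisfies $\mathbb E\,T(c)\le0$.

For a fixed separator $f$, the values $V_a(f)$ change sign at most once in each row. Each row therefore contributes at most $L$ nonzero Haar coordinates to $\sum_aV_a(f)D_a$, each of absolute value at most $1$. So $T(f)$ is a centered Gaussian with variance at most $\theta^{-2}+r+rL\le3rL$.

There are $e^{O_d(L)}$ labelings, and $r=e^{O_d(L)}$. By the Gaussian tail bound and a union bound, some $M=O_d(\sqrt r\,L)$ satisfies
$$\mathbb E\Big(\max_{f\in\mathcal H}|T(f)|-M\Big)_+\le\frac1{10}.$$

When $\sigma\ne0$, equation (3) gives $T(c)=\sigma Z_0/\theta$. Using (1) for the event $\sigma=0$, we obtain
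$$0\ \ge\ \mathbb E\,T(c)\ \ge\ \mathbb E[\sigma Z_0]/\theta-M\rho-\tfrac1{10}.$$
Together with Lemma 3.4 and $\theta\le1$, this gives
$$\sqrt{2/\pi}=\mathbb E|Z_0|\le\tfrac1{10}+\theta M\rho+O\big(\rho\sqrt L/\theta+1/L\big).$$
Both $\theta M$ and $\sqrt L/\theta$ are $O_d(r^{1/4}L^{3/4})$. For large $L$ it follows that $\rho=\Omega_d(r^{-1/4}L^{-3/4})$. Finally, $r=\Theta_d(m^{(d-1)/d})$ and $L=\Theta_d(\log m)$. □

## 6. DISCUSSION

For linear separators with fixed $d$ and fixed $k\ge3$, the worst-case additive price of strategyproofness is determined by the largest share of the data at a single location. It is constant when that share is constant, and otherwise vanishes at the rate given by Theorems 3.1 and 4.1. Points drawn independently from atomless distributions are almost surely distinct, so the upper bound applies to them with $\mu=1$. The worst-case convergence is very slow, and Theorem 3.1 shows that no mechanism can speed it up.

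Our mechanisms need not classify a separable dataset perfectly. They therefore do not settle the multiplicative conjectures of [12] about IRD. It would be interesting to obtain a bounded ratio and vanishing excess risk with a single mechanism.

Three other questions remain. We have not determined the optimal dependence on $k$ and $d$. Our mechanisms are SP in expectation, as in [12], and we do not know whether lotteries over deterministic SP mechanisms can also have vanishing excess risk on distinct points. Finally, Soft Deletion relies on closure under negation and on long chains of nested classifiers, so it does not apply to boolean conjunctions.
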